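\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\e{\epsilon}
\def\G{\bar G}
\begin{document}

\title{On the number of rounds of peeping\\ in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The segmentation of a hidden Markov model can be improved by \emph{peeping}, that is, by paying to see some of the hidden states. The states can be requested in one bunch, or iteratively, with each request depending on the earlier answers. In this article we determine, up to constant factors, how much iteration can save. Consider $K$ states and $n$ observations, and suppose that $r$ bunches must remove a fraction $\theta<1$ of the classification errors that an arbitrary iterative strategy removes. If $\theta<1/(K-1)$, the expected number of peeps has to grow, in the worst case, by a factor of order $\log n$ for one bunch, $\log^*n$ for two, and the $r$-th inverse Ackermann function for $r$. If $\theta>1/(K-1)$, the factors are $n$, $\log n/\log\log n$, $\log^*n$, and so on. Thus three bunches nearly match every iterative strategy at a cost factor $O(\log^*n)$, and a constant factor takes $\alpha(n)\pm O(1)$ bunches, where $\alpha$ is the inverse Ackermann function. The upper bounds hold for all transition matrices, emission distributions and observation sequences.
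\end{abstract}

\noindent{\bf Keywords:} hidden Markov model, segmentation, peeping, value of information, adaptivity gap, inverse Ackermann function.

\medskip\noindent{\bf AMS:} 60J10, 62M05, 62L05

\section{Introduction and preliminaries}

\subsection{Notation}
Consider a hidden Markov model (HMM) with hidden chain $Y^n=(Y_1,\dots,Y_n)$, states $S=\{1,\dots,K\}$, $K\ge2$, and observations $X^n$. Fix a sequence $x^n$ of positive likelihood. Given $X^n=x^n$, the hidden path is an inhomogeneous Markov chain, and \emph{$\P$ and $E$ refer to this posterior law}. Our upper bounds use only its Markov property, so they also cover pairwise Markov models and linear-chain conditional random fields.

Logarithms have base 2, and $f^{(j)}$ is the $j$-th iterate of $f$. For integers $j\ge0$, the Ackermann functions are
\[
A_1(j)=2^j,\qquad A_{r+1}(0)=1,\qquad A_{r+1}(j+1)=A_r(A_{r+1}(j)).
\]
They are increasing in $j$, nondecreasing in $r$, and satisfy $A_r(j)>j$. Put
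\[
\alpha_r(n):=\min\{j:A_r(j)\ge n\},\qquad \alpha(n):=\min\{r:A_r(3)\ge n\}.
\]
Then $\alpha_1(n)=\lceil\log n\rceil$ and $\alpha_2(n)=\log^*n$, which is at most 5 for $n\le2^{65536}$.

\subsection{Segmentation and peeping}
The \emph{accuracy} of an alignment is its expected number of correct states. It is maximized by the pointwise maximum a posteriori (PMAP) alignment $g_t\in\arg\max_i\P(Y_t=i)$. To \emph{peep} at $t$ is to learn $Y_t$.

A \emph{strategy} $\sigma$ peeps at distinct time points one after another. Each choice, including the decision to stop, may depend on the states seen so far and on an independent random seed. In an \emph{$r$-round strategy} the peeps form at most $r$ bunches, and each bunch is chosen before any of its states is seen. The \emph{cost} $c(\sigma)$ is the expected number of peeps. Let $\F_\sigma$ be the $\sigma$-field generated by the seed and the answers. The \emph{gain} of $\sigma$ is
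\[
G(\sigma):=\sum_{t=1}^nE\varphi_t(\F_\sigma),\qquad
\varphi_t(\F):=\max_{i\in S}\P(Y_t=i|\F)-\P(Y_t=g_t|\F).
\]
This is the expected number of errors removed when the PMAP alignment is recomputed after peeping. No classifier based on the same answers, the restricted Viterbi alignment included, exceeds the accuracy of $g$ by more.

We record three elementary facts. First, $0\le\varphi_t\le1$ and
\begin{equation}\label{phi}
\varphi_t(\F)\ge\frac1K-\P(Y_t=g_t|\F),\qquad
\varphi_t(\F)\ge\frac1{K-1}-2\P(Y_t=g_t|\F).
\end{equation}
Second, convexity gives \emph{monotonicity}: $E[\varphi_t(\F')|\F]\ge\varphi_t(\F)$ for $\F\subset\F'$. Third, for a fixed seed, receiving given answers is just the event that $Y$ takes given values at given times. Hence, given the answers, the path between two consecutive revealed times is a \emph{bridge}: it has the law of the chain conditioned on these two states. The same holds given the whole path outside an open interval.

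\subsection{Overview of the main results}
\subsubsection{Bunch and iterative peeping}
Kuljus and Lember \cite{KL} compared two ways of peeping at the points where the Viterbi alignment is least reliable: all in one bunch, or one at a time with the probabilities updated in between. In their simulations the iterative method needed far fewer peeps. Iteration has its own price, however, since each round means waiting for an expert or an experiment. We ask how large the advantage of iteration can be when the bunches are chosen well, and how many rounds it takes to obtain it.

Fix $0<\theta<1$. Let $\Gamma_r(n)$ be the infimum of the numbers $\Gamma$ with the following property. For every HMM with at most $K$ states, every $x^n$ and every strategy $\sigma$, there is an $r$-round strategy $\tau$ with
\[
G(\tau)\ge\theta\,G(\sigma)\qquad\text{and}\qquad c(\tau)\le\Gamma\,c(\sigma).
\]

\begin{theorem}\label{main}
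For all $n\ge4$ and $r\ge1$, up to positive factors depending only on $K$ and $\theta$, the value of $\Gamma_r(n)$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|ccc|}\hline
 & $r=1$ & $r=2$ & $r\ge3$\\\hline
$0<\theta<\frac1{K-1}$ & $\log n$ & $\log^*n$ & $\alpha_r(n)$\\
$\frac1{K-1}<\theta<1$ & $n$ & $\log n/\log\log n$ & $\alpha_{r-1}(n)$\\\hline
\end{tabular}
\end{center}
\end{theorem}

For two states only the first row occurs: one bunch, larger by a factor $O(\log n)$, obtains any fixed fraction of the iterative gain. For more states, no bunch with a cost factor $o(n)$ can guarantee a fixed fraction above $1/(K-1)$, whereas three bunches guarantee any fixed fraction with the factor $O(\log^*n)$.

\begin{corollary}\label{cor}
For every $K$ and $0<\theta<1$ there is a constant $C$ such that, for all $n\ge4$, we have $\Gamma_{\alpha(n)+1}(n)\le C$, and $\Gamma_r(n)\le M$ implies $r\ge\alpha(n)-CM$.
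\end{corollary}

We do not determine $\Gamma_r(n)$ at $\theta=1/(K-1)$, where it lies between the two rows, and we do not optimize constants. All costs are expected values, which is appropriate when one budget is shared by many sequences.

\subsubsection{Why few rounds suffice}
Bisection for a change point needs many rounds, but its late steps remove few errors. We show that, up to constant factors, iteration has only one real use: on meeting an unlikely state, it can find out how far the run of unlikely states extends. This is a search over $O(\log n)$ scales whose probabilities decrease geometrically, and such a search can be done in $r$ rounds at expected cost $O(\alpha_r(n))$. The lower bounds come from a single run with a suitably chosen length distribution.

\subsubsection{Earlier work}
Besides \cite{KL}, the closest work is by Krause and Guestrin \cite{KG}. They formulate bunch and iterative peeping on chains as subset selection and conditional planning, and treat both by dynamic programming. The decomposition into bridges is the basis of their approach as well. We know of no earlier general bound on the ratio between the two for classification accuracy.

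For submodular objectives, the adaptivity gap is constant when the variables are independent \cite{BSZ}. With $s$ correlated scenarios, the $r$-round gap for submodular cover is about $s^{1/r}$ \cite{GGN}. For adaptive submodular maximization \cite{GK}, polylogarithmically many rounds suffice and logarithmically many are needed \cite{EKM}. We assume neither independence nor submodularity. Trade-offs with $\log^*n$ rounds occur in finding biased coins \cite{AAAK}. Probing at geometrically growing distances comes from unbounded search \cite{BY}, and nested Ackermann constructions are familiar from range queries and interval chains \cite{AS,AKNSS}.

\medskip
Section \ref{sec:quiet} bounds the gain of an arbitrary strategy on certain intervals. Section \ref{sec:alg} describes our algorithm and proves the upper bounds. The lower bounds and Corollary \ref{cor} are proved in Section \ref{sec:lower}. Two technical estimates are deferred to the Appendix.

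\section{Upper bounds for the gain}\label{sec:quiet}
In this section and the next, we fix $0<\e\le1/6$ and put
\[
\delta:=\frac{\e}{32K^4},\qquad \eta:=\frac\e4 .
\]
The letter $C$ denotes constants depending only on $K$ and $\e$.

\subsection{Change of time scale}
Let $N\ge1$ be an integer, to be chosen later, and let $\ell:=n/N$, which may be less than 1. Define
\[
Z_t:=Y_{\lceil\ell t\rceil\vee1},\qquad t\in[0,N].
\]
This is a Markov process, and so is its time reversal. We now use $g_t$ and $\varphi_t$ for $Z$. A peep at $Y_j$ is a reading of $Z_{j/\ell}$, and any reading of $Z$ costs at most one peep. The rescaled gain is
\[
\G(\sigma):=\int_0^NE\varphi_t(\F_\sigma)\,dt=G(\sigma)/\ell .
\]

Let $\rho_t$ be the probability of the state occupied at $t$, that is, $\rho_t=\P(Z_t=i)$ on $\{Z_t=i\}$. For $p>0$ and any function $W\ge0$ of the path from time $t$ on,
\begin{equation}\label{dom}
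\P(\rho_t<p)\le Kp,\qquad E[W\,|\,Z_{t'},\,t'\le t]\le EW/\rho_t .
\end{equation}
The integers in $[0,N]$ are called \emph{grid points}. A grid point $u$ is \emph{rare} if $\rho_u<\delta$, and \emph{common} otherwise; this depends on the value of $Z_u$. Since $\rho_t\ge1/K$ on $\{Z_t=g_t\}$, (\ref{dom}) shows that for $t<u$ and any event $B$ determined by the path up to $t$,
\begin{equation}\label{restart}
\P(B,\ Z_t=g_t,\ u\text{ is rare})\le K^2\delta\,\P(B).
\end{equation}

\subsection{Quiet intervals}
For grid points $u$ and $v$, walk along the grid from $u$ towards $v$, and stop at the first common point or at $v$. Let $R(u,v)$ be the distance travelled, so that $R(u,v)=0$ if $u$ is common. For $u<v$ put
\[
D(u,v):=\int_u^vE\varphi_t(Z_u,Z_v)\,dt,\qquad
V(u,v):=\max\{D(u,v),\,ER(u,v),\,ER(v,u)\}.
\]
An interval $[a,b]$ with grid endpoints is \emph{quiet} if $V(u,v)\le2$ for all grid points $a\le u<v\le b$. It is \emph{rich} if $V(a,b)>1$. These properties are not random, and subintervals of quiet intervals are quiet.

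\begin{lemma}\label{partition}
The interval $[0,N]$ can be divided into some number $s$ of quiet intervals, of which at least $(s-1)/2$ are rich.
\end{lemma}
\begin{proof}
We have $V(u,u+1)\le1$ and $V(u,v+1)\le V(u,v)+1$. For the two walks the latter is clear. For $D$, reveal $Z_v$ as well, and use monotonicity and the Markov property.

Going from left to right, divide $[0,N]$ into quiet intervals, each as long as possible. If $[a,b]$ is one of them and $b<N$, then $V(u,b+1)>2$ for some $a\le u<b$. Hence $[u,b]$ is rich. Split $[a,b]$ at $u$ if $u>a$.
\end{proof}

In a quiet interval, the conditional expectations under a bridge can be controlled by the separate probabilities of its two end states.

\begin{lemma}\label{bridge}
Let $[u,v]$ be quiet, and let $W$ be a random variable with $0\le W\le v-u$ and $EW\le2$. Then $E[W|Z_u,Z_v]\le8K^2/(\rho_u\rho_v)$.
\end{lemma}
\begin{proof}
Fix end states $i,j$, and let $p=\P(Z_u=i)$, $p'=\P(Z_v=j)$. We may assume $v-u>8K/(pp')$, since otherwise the bound is trivial. If $\P(Z_t=g_t|Z_u=i)<1/(2K)$, then by (\ref{phi}),
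\[
E\varphi_t(Z_u,Z_v)\ge E\varphi_t(Z_u)\ge p/(2K).
\]
As $D(u,v)\le2$, such $t\in[u,v]$ have Lebesgue measure at most $4K/p$. The corresponding set for $\{Z_v=j\}$ has measure at most $4K/p'$. Some $t\in[u,v]$ lies in neither set, and for this $t$,
\[
\P(Z_u=i,Z_v=j)\ge\frac{\P(Z_u=i,Z_t=g_t)\,\P(Z_t=g_t,Z_v=j)}{\P(Z_t=g_t)}\ge\frac{pp'}{4K^2}.
\]
Now use $E[W|Z_u=i,Z_v=j]\le EW/\P(Z_u=i,Z_v=j)$.
\end{proof}

The next proposition says that in a quiet interval every reading is worth only a constant, however it is chosen. Unlikely end states add a term that does not grow with the number of readings.

\begin{proposition}\label{quiet}
There is a constant $C_1=C_1(K,\e)\ge1$ with the following property. Let $[u,v]$ be quiet. Suppose that $\sigma$ reads $Z_u$ and $Z_v$, and then makes a random number $M$ of further readings in $[u,v]$. Then
\[
E\Big[\int_u^v\varphi_t(\F_\sigma)\,dt\,\Big|\,Z_u,Z_v\Big]\le C_1\Big(\frac1{\rho_u\rho_v}+E[M|Z_u,Z_v]\Big).
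\]
\end{proposition}
\begin{proof}
By monotonicity we may give $\sigma$ more information. To \emph{open} a grid point $w$ is to read all grid points from $w-R(w,u)$ to $w+R(w,v)$. First open $u$ and $v$. Then run $\sigma$, and open $\lfloor t\rfloor$ and $\lceil t\rceil$ before each reading at a time $t$.

Once $u$ and $v$ are opened, and after each later opening, every rare grid point that has been read has its grid neighbours in $[u,v]$ read too. Call an interval between consecutive read grid points a \emph{gap} if its length is at least 2. Then both ends of a gap are common, and nothing has been read inside it. So the path in a gap is a bridge between common states.

We count the grid points read, conditionally on $Z_u,Z_v$. By Lemma \ref{bridge}, the first two openings read at most $2+16K^2/(\rho_u\rho_v)$ points on average. Opening a point that has already been read adds nothing. Any other point $w$ lies inside a gap $[u',v']$, and opening it reads at most $1+R(w,u')+R(w,v')$ points. By Lemma \ref{bridge}, the mean of this number given the history is at most $1+16K^2/\delta^2$. The expected total is therefore at most
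\[
2+\frac{16K^2}{\rho_u\rho_v}+2\Big(1+\frac{16K^2}{\delta^2}\Big)E[M|Z_u,Z_v].
\]

At the end, the read grid points divide $[u,v]$ into unit intervals and gaps. A unit interval contributes at most 1 to the integral. A gap $[u',v']$ contributes $W=\int_{u'}^{v'}\varphi_t(Z_{u'},Z_{v'})\,dt$. For fixed $u',v'$ this is a function of the end states with mean $D(u',v')\le2$, so Lemma \ref{bridge} gives $W\le8K^2/\delta^2$ whenever both ends are common. Multiplying the count by $8K^2/\delta^2$ completes the proof.
\end{proof}

\section{Peeping in few rounds}\label{sec:alg}

\subsection{Description of the algorithm}
Define distances and thresholds by
\[
d_0:=0,\qquad d_{k+1}:=d_k+\max\{1,\lfloor\eta d_k\rfloor\},\qquad \delta_k:=\delta(1+d_k)^{-1/4}.
\]
Then
\begin{equation}\label{growth}
(1+\eta/2)\,d_k\le d_{k+1}\le2d_k+1 .
\end{equation}
By dominated convergence we can fix an integer $\omega=\omega(K,\e)\ge1$ such that
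\begin{equation}\label{omega}
\sum_{k\ge0}\frac4{\delta_k(\omega+d_k)}\le\frac14 .
\end{equation}
We first describe the algorithm sequentially. Its readings are arranged into bunches in Subsection \ref{sec:rounds}.

\begin{description}
\item[Input:] the posterior law, $\e$ and $N$.
\item[Initialization:] divide $[0,N]$ into $s$ \emph{pieces} as in Lemma \ref{partition}.
\item[For each piece do:] denoting the piece by $[a,b]$, let $w_k:=(a+\omega+d_k)\wedge b$. Say that there is an \emph{alarm} at $k$ if $w_k<b$ and $\rho_{w_k}<\delta_k$. Let $\kappa$ be the first $k\ge0$ without an alarm.
\begin{itemize}
\item[1)] \emph{Probing.} Read the grid points of $[a,w_0]$ and the points $w_1,\dots,w_\kappa$.
\item[2)] \emph{Filling.} Read the remaining grid points of $[a,w_\kappa]$.
\end{itemize}
Do the same from the right end, with $w'_k:=(b-\omega-d_k)\vee a$ and stopping index $\kappa'$.
\item[Output:] the PMAP alignment given the answers.
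\end{description}

Let $\tau_f$ be this strategy, and let $\tau_p$ be the strategy that only probes. The first lemma, proved in the Appendix, shows that filling is cheap. The case $q>1$ is needed only for two rounds.

\begin{lemma}\label{length}
For an integer $q\ge1$, let $\kappa_q$ be the first $k\in\{0,q,2q,\dots\}$ without an alarm. Then $Ed_{\kappa_q}\le C16^q$. In particular, $Ed_\kappa\le C$.
\end{lemma}

\subsection{Comparison with iterative peeping}
We show that $\tau_f$ gains at least a constant per piece, that it leaves little for any other strategy to gain, and that $\tau_p$ keeps nearly the fraction $1/(K-1)$ of its gain.

\begin{lemma}\label{own}
We have $s\le8K\G(\tau_f)+1$.
\end{lemma}
\begin{proof}
It suffices to show that a rich piece $[a,b]$ contributes at least $1/(4K)$ to $\G(\tau_f)$. If $D(a,b)>1$, this follows from monotonicity. Otherwise, by symmetry, we may assume that $R:=R(a,b)$ satisfies $1<ER\le2$.

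Let $R':=R\wedge(w_\kappa-a)$. If $R>R'$, then for $k=\kappa$ we have
\[
w_k<b,\qquad R\ge\omega+d_k,\qquad \rho_{w_k}\ge\delta_k,\qquad R-R'=R(w_k,b).
\]
For fixed $k$ with $w_k<b$, the event $\{R\ge\omega+d_k\}$ is determined by the path before $w_k$ and has probability at most $2/(\omega+d_k)$. Also $ER(w_k,b)\le2$. Hence (\ref{dom}) and (\ref{omega}) give $E(R-R')\le1/4$.

The interval $H:=[a,a+(R'-1)_+]$ is $\F_{\tau_f}$-measurable, and its length satisfies
\[
E|H|\ge ER'-\P(a\text{ is rare})\ge\tfrac34-K\delta\ge\tfrac12 .
\]
If a point $t\in(a+i-1,a+i)$ belongs to $H$, then $R\ge i$ and $a+i$ is rare. The event $\{R\ge i\}$ is determined before $t$, so by (\ref{restart}),
\[
E\int_HI_{\{Z_t=g_t\}}\,dt\le K^2\delta\sum_{i\ge1}\P(R\ge i)\le2K^2\delta\le\frac1{4K}.
\]
By (\ref{phi}), $E\int_H\varphi_t(\F_{\tau_f})\,dt\ge\frac1{2K}-\frac1{4K}$.
\end{proof}

\begin{lemma}\label{compare}
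There is $\Lambda=\Lambda(K,\e)\ge1$ such that for every strategy $\sigma$,
\[
\G(\sigma)\le\G(\tau_f)+\Lambda c(\sigma)+\frac{\e s}{8K}.
\]
\end{lemma}
\begin{proof}
Run $\tau_f$, and then run $\sigma$ as if nothing had been read (this is the concatenation of \cite{GK}). By monotonicity, $\G(\sigma)$ is at most the gain of the combined information.

Condition on the answers of $\tau_f$, and let $J$ be an interval between two consecutive points that it has read. Either $J$ is a unit interval, or it is the middle part $[w_\kappa,w'_{\kappa'}]$ of a piece. In the latter case its end states have probabilities at least $\delta_\kappa$ and $\delta_{\kappa'}$. To bound the combined gain on $J$, we may also reveal and condition on the seed of $\sigma$ and the entire path outside $J$. The path on $J$ is still a bridge, and $\sigma$ acts on it as a deterministic strategy. Let $m_J$ be the conditional mean number of its readings in the interior of $J$.

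Whether $\sigma$ ever enters the interior of $J$ is determined by the conditioning. So either $m_J=0$ or $m_J\ge1$. If $m_J=0$, the gain on $J$ equals that of $\tau_f$. If $m_J\ge1$ and $J$ is a unit interval, the gain is at most $m_J$. If $m_J\ge1$ and $J$ is a middle part, Proposition \ref{quiet} bounds the gain, for any $\lambda>0$, by
\[
C_1m_J+U\le(C_1+\lambda)m_J+U^2/\lambda,\qquad U:=C_1/(\delta_\kappa\delta_{\kappa'}).
\]
We have $U^2\le C_1^2\delta^{-4}(1+d_\kappa+d_{\kappa'})$, so $EU^2\le C$ by Lemma \ref{length}. Choose $\lambda$ with $C/\lambda\le\e/(8K)$, and put $\Lambda:=C_1+\lambda$. Since $E\sum_Jm_J\le c(\sigma)$ and each piece has at most one middle part, summing over $J$ proves the lemma.
\end{proof}

\begin{lemma}\label{nofill}
We have $\displaystyle \G(\tau_p)\ge\frac{1-\e}{K-1}\,\G(\tau_f)-\frac{\e s}{8K^2}$.
\end{lemma}
\begin{proof}
Consider one piece. Let $H$ be the union of $[w_0,w_{\kappa-1}]$ and $[w'_{\kappa'-1},w'_0]$, where an interval is omitted if its stopping index is 0. Let $H'$ be the union of those of the two last steps $[w_{\kappa-1},w_\kappa]$, $[w'_{\kappa'},w'_{\kappa'-1}]$ that exist and are longer than 1. Both sets are $\F_{\tau_p}$-measurable, and $|H'|\le2\eta|H|$ by the definition of $d_k$.

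Almost every $t\notin H\cup H'$ lies between the same two consecutive read points for $\tau_p$ as for $\tau_f$. Thus the two strategies have the same expected gain $G_0\ge0$ outside $H\cup H'$, and $\tau_f$ gains at most $G_0+(1+\e/2)E|H|$ on the piece.

If $t\in(w_{k-1},w_k)$ belongs to $[w_0,w_{\kappa-1}]$, then $\kappa\ge k$ and $w_k$ is rare. The event $\{\kappa\ge k\}$ is determined before $t$. By (\ref{restart}) and (\ref{growth}), the expected measure of $\{t\in[w_0,w_{\kappa-1}]:Z_t=g_t\}$ is at most
\[
K^2\delta\sum_{k\ge1}(d_k-d_{k-1})\P(\kappa\ge k)=K^2\delta\,Ed_\kappa\le K^2\delta(1+2E|H|).
\]
The same holds at the right end. The second inequality in (\ref{phi}) now gives
\[
E\int_H\varphi_t(\F_{\tau_p})\,dt\ge\Big(\frac1{K-1}-8K^2\delta\Big)E|H|-4K^2\delta
\ge\frac{1-\e/4}{K-1}E|H|-\frac{\e}{8K^2}.
\]
Since $1-\e/4\ge(1-\e)(1+\e/2)$, it remains to add $G_0$ and sum over the pieces.
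\end{proof}

\subsection{Arranging the readings into bunches}\label{sec:rounds}
A strategy \emph{covers} $\tau_p$ or $\tau_f$ if it always reads every point that the latter reads. By monotonicity its gain is then at least as large.

\begin{proposition}\label{rounds}
Let $n\ge4$ and $r\ge1$. Whatever the value of $N$,
\begin{itemize}
\item[(i)] $\tau_p$ can be covered in $r$ rounds at cost at most $Cs\,\alpha_r(n)$;
\item[(ii)] $\tau_f$ can be covered in $r+1$ rounds at cost at most $Cs\,\alpha_r(n)$;
\item[(iii)] $\tau_f$ can be covered in two rounds at cost at most $Cs\log n/\log\log n$.
\end{itemize}
\end{proposition}
\begin{proof}
The $2s$ ends of the pieces are treated in parallel, so consider one left end. In the first round, read the grid points of $[a,w_0]$ and all $w_k$ with $\ell d_k\le1$. The latter involve at most two of the variables $Y_j$, so this costs at most $\omega+3$.

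Choose an integer $\nu$ with $(1+\eta/2)^{\nu-1}\ge256$. Divide the remaining indices $k$ into consecutive \emph{groups} $1,2,\dots$ of size $\nu$. Call a group \emph{alarming} if there is an alarm at its last index. By (\ref{growth}), the last index $k$ of group $j$ satisfies $d_k\ge256^j$ and $\ell d_k\ge256^j$. Hence, by (\ref{dom}),
\begin{equation}\label{alarm}
\P(\text{group $j$ is alarming})\le4^{-j},
\end{equation}
and group $M:=\alpha_1(n)$ is never alarming, because its last point is $b$. Let $j^*\le M$ be the first group that is not alarming. To cover $\tau_p$ it is enough to read the groups $1,\dots,j^*$.

(i) Let $Q_1:=\{1,2,3,\dots\}$ and $Q_i:=\{A_i(j):j\ge0\}$ for $i\ge2$. Then $1\in Q_{i+1}\subset Q_i$. The element following $j$ in $Q_{i+1}$ is $A_i(j)$. Strictly between these two there are at most $2^j$ elements of $Q_i$ (indeed at most $j$, if $i\ge2$).

In round 1, read the groups in $Q_r\cap[1,M]$. There are at most $\alpha_r(n)+1$ of them. In round $l=2,\dots,r$, do nothing if the groups $1,\dots,j^*$ have all been read, which can be recognized from the answers. Otherwise put $i=r-l+1$ and read
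\begin{itemize}
\item group $l$, and
\item for each $j\in Q_{i+1}$ that has been read and is alarming, the groups of $Q_i$ strictly between $j$ and $A_i(j)$.
\end{itemize}
By induction, after round $l$ all groups in $Q_i\cap[1,j^*]$ have been read. Indeed, if $j'\le j^*$ belongs to $Q_i\setminus Q_{i+1}$, then the largest $j\in Q_{i+1}$ below $j'$ is alarming and was read earlier. For $l=r$ this shows that $\tau_p$ is covered.

Round $l$ takes place only if group $l-1$ is alarming, since the groups $1,\dots,l-1$ have been read by then. By (\ref{alarm}), the expected number of groups read in round $l$ is at most
\[
4^{1-l}+\sum_{j\ge1}2^j\min\{4^{-j},4^{1-l}\}\le2^{3-l}.
\]
The sum over $l\ge2$ is at most 4, independently of $r$.

(ii) After (i), $\kappa$ is known. Fill in one more round and apply Lemma \ref{length}.

(iii) In round 1, also read all $w_k$ with $k$ a multiple of $q$. This costs at most $C(1+M/q)$ and determines $\kappa_q\ge\kappa$. In round 2, read the grid points of $[a,w_{\kappa_q}]$, at cost at most $C16^q$ by Lemma \ref{length}. Take $q=\max\{1,\lfloor\frac15\log\log n\rfloor\}$.
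\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{main}}
Let $\sigma$ be a strategy with $G(\sigma)>0$. Whether it peeps at all depends only on its seed. We may condition on this event, and afterwards use our own strategy with the same probability. So assume that $\sigma$ always peeps, and let $m:=c(\sigma)\ge1$. Reading the whole path shows that $\Gamma_1(n)\le n$.

Choose $N:=\lceil\Lambda mn/(\e G(\sigma))\rceil$. Since $G(\sigma)\le n$,
\[
\Lambda m/\e\le\G(\sigma)\le2\Lambda m/\e .
\]
Lemmas \ref{own} and \ref{compare} give
\[
\G(\sigma)\le(1+\e)\G(\tau_f)+\Lambda m+\e\le(1+\e)\G(\tau_f)+2\e\G(\sigma).
\]
Hence $\G(\tau_f)\ge(1-3\e)\G(\sigma)\ge1$. It follows that $s\le9K\G(\tau_f)$, and then Lemma \ref{nofill} gives $\G(\tau_p)\ge(1-3\e)\G(\tau_f)/(K-1)$.

Take one of the strategies of Proposition \ref{rounds}. Use it with probability
\[
p:=(1-3\e)\G(\sigma)/\G(\tau_f)\le1,
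\]
and otherwise do not peep. Its cost is bounded as in the proposition, with $s$ replaced by
\[
ps\le9K\G(\sigma)\le18K\Lambda m/\e\le Cm .
\]
Its gain is at least $(1-3\e)^2G(\sigma)/(K-1)$ in case (i), and at least $(1-3\e)G(\sigma)$ in cases (ii) and (iii). Choosing $\e$ small enough in terms of $K$ and $\theta$ gives all the upper bounds. \qed

\section{Unsuccessful bunches}\label{sec:lower}
We return to the original time scale. We first construct Markov chains on which few rounds are expensive, and then obtain them as limits of HMM posteriors.

\paragraph{The tree.}
Fix integers $k\ge0$ and $h\ge\beta\ge4$. We build an ordered tree whose leaves, at depth $k+1$, are the time points $1,\dots,n_0$. A node is identified with its set of leaves. The nodes at depth $k$ are called \emph{blocks} and are numbered $1,2,\dots$ from left to right. For a node $v$ of depth at most $k$, let $j(v)$ be the number of its leftmost block.

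The root has $h$ children. Any other node $v$ of depth at most $k$, with parent $u$, has $\beta^{j(v)-j(u)}$ children. If the tree is built depth first, $j(v)$ is known when $v$ is created, so the rule defines a finite tree. Its size is estimated in the Appendix.

\begin{lemma}\label{size}
We have $n_0=h$ if $k=0$, $n_0\le\beta^h$ if $k=1$, and $n_0\le A_k(3h+2)$ if $k\ge2$.
\end{lemma}

\paragraph{The chain.}
Let $L$ be the last point of block $j$ with probability $\beta^{-j}$, and let $L=0$ with the remaining probability, which is at least $2/3$. Fix $K'\in\{2,K\}$. Given $L$, let $Y_1,\dots,Y_L$ be independent and uniform on $\{2,\dots,K'\}$, and let $Y_t=1$ for $t>L$. For any $n\ge n_0$ this is a Markov chain of length $n$, with $g_t=1$ for all $t$.

Let $\Pi$ be the block ending at $L$, empty if $L=0$. Every child $v'$ of a node $v$ satisfies
\begin{equation}\label{mass}
E|\Pi\cap v'|=\beta^{-j(v)}.
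\end{equation}
This is immediate if $v$ is a block. If it holds for the children of $v$, then $E|\Pi\cap v|=\beta^{j(v)-j(u)}\beta^{-j(v)}$, so it holds in general by induction. Moreover, for $t$ in block $j$, the probability that $L$ lies in a later block is at most $\beta^{-j}/(\beta-1)$. Consequently,
\begin{equation}\label{total}
EL\ge E|\Pi|=\frac h\beta,\qquad E(L-|\Pi|)\le\frac{EL}{\beta-1}.
\end{equation}

Given any history of peeps, $L$ has its original law conditioned on an interval $I$. The interval starts at the last peep that showed a state other than 1, or at 0, and ends just before the first peep that showed 1, or at $n$. For a node $v$ of depth at most $k$, let $v^-$ be the integer preceding its first point. Then
\begin{equation}\label{before}
\P(L=v^-)\ge\tfrac12\beta^{1-j(v)},\qquad\text{and }v^-\in I\text{ if $v$ contains no peep and meets $I$.}
\end{equation}

\paragraph{Descending the tree.}
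The next lemma says that it is expensive to go down more than one level per round.

\begin{lemma}\label{hit}
Let $\tau$ be an $r$-round strategy with $1\le r\le k+1$. Let $U$ be the union of the nodes of depth $r$ in which it peeps. Then $E|\Pi\cap U|\le2c(\tau)/\beta$.
\end{lemma}
\begin{proof}
Consider a peep at a leaf $t$. Among the proper ancestors of $t$ that contain no peep from earlier rounds, let $v$ be the one nearest to the root. If there is one, say that the peep \emph{claims} the child $v'$ of $v$ that contains $t$. Condition on the seed and on the history before this round. If $I$ does not meet $v$, then $\Pi\cap v'$ is empty. Otherwise, by (\ref{mass}) and (\ref{before}), the conditional mean of $|\Pi\cap v'|$ is at most
\[
\beta^{-j(v)}/\P(L\in I)\le2/\beta .
\]
So the expected number of points of $\Pi$ in claimed nodes is at most $2c(\tau)/\beta$.

Now let $v_0\supset\dots\supset v_r$ be the path from the root to a node of depth $r$ that contains a peep. The rounds in which these $r+1$ nodes receive their first peeps form a nondecreasing sequence in $\{1,\dots,r\}$. Hence some $v_i$ and $v_{i+1}$ receive their first peeps in the same round. A peep in $v_{i+1}$ in that round claims a node containing $v_{i+1}$, and therefore containing $v_r$. Thus $U$ is covered by claimed nodes.
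\end{proof}

\begin{proposition}\label{lower}
Let $r\ge1$, and consider either of the cases
\[
\text{\rm(a)}\ \ K'=2,\ k=r,\ \theta_0=0;\qquad\quad
\text{\rm(b)}\ \ K'=K,\ k=r-1,\ \beta=h,\ \theta_0=\tfrac1{K-1}.
\]
There is a strategy $\sigma$ with $c(\sigma)\le3$ and $G(\sigma)>0$ such that every $r$-round strategy $\tau$ satisfies
\[
\frac{G(\tau)}{G(\sigma)}\le\theta_0+\frac1{\beta-1}+\frac{2c(\tau)}h .
\]
\end{proposition}
\begin{proof}
In case (a), let $\sigma$ peep once in each of the blocks $1,2,\dots$ until it sees state 1. Its cost is at most $1+\sum_jj\beta^{-j}\le2$. In case (b), let it peep at the points $1,2,\dots$ until it sees state 1. Its cost is at most $1+EL\le3$ by (\ref{total}). In both cases it learns the whole path, so $G(\sigma)=EL\ge h/\beta$.

Since $g$ is correct at every $t>L$, the gain $G(\tau)$ is at most the expected number of points $t\le L$ that $\tau$ classifies correctly.

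(a) Suppose that $\Pi$ is block $j$ and contains no peep. By (\ref{before}), $\Pi^-\in I$ and
\[
\P(L=\Pi^-)\ge\tfrac12\beta^{1-j}>\frac{\beta^{1-j}}{\beta-1}\ge\P(L>\Pi^-),
\]
where the block is held fixed in these probabilities. So the recomputed PMAP alignment equals 1 on $\Pi$ and is wrong there. The nodes of depth $r$ are the blocks, and hence
\[
G(\tau)\le E(L-|\Pi|)+E|\Pi\cap U|.
\]

(b) Given $L$ and $\F_\tau$, a state at an unpeeped point $t\le L$ is uniform on $K-1$ values. The nodes of depth $r$ are the time points, and hence
\[
G(\tau)\le\frac{EL}{K-1}+E(L-|\Pi|)+E|\Pi\cap U|.
\]
In both cases, divide by $EL$ and use (\ref{total}) and Lemma \ref{hit}.
\end{proof}

\paragraph{Choice of parameters.}
Let $\theta>\theta_0$, and fix an integer $\beta_0\ge4$ with $1/(\beta_0-1)\le(\theta-\theta_0)/2$. If $\beta\ge\beta_0$, then $G(\tau)\ge\theta G(\sigma)$ forces
\[
c(\tau)\ge(\theta-\theta_0)h/4\ge(\theta-\theta_0)\,h\,c(\sigma)/12 .
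\]
Take $\beta=\beta_0$ in case (a), and in both cases take $h$ as large as Lemma \ref{size} permits under the condition $n_0\le n$. For $k\ge2$, the value $h=\lfloor\alpha_k(n)/3\rfloor-1$ is permitted. For $k=1$, $h$ has order $\log n$ in case (a) and $\log n/\log\log n$ in case (b). For $k=0$, $h=n$. These are the entries of the two rows of Theorem \ref{main}.

If the resulting $h$ is smaller than $\beta_0$, the entry is bounded by a constant depending on $K$ and $\theta$. It then suffices to take $K'=2$ and $L$ uniform on $\{0,1\}$. Here one peep gains $1/2$, and the fraction $\theta$ of that gain costs at least $\theta$.

\paragraph{The model and observations.}
It remains to realize these chains as posteriors. Take $K'$ states, the uniform initial distribution, and transition probabilities $p_{11}=1$ and $p_{ij}=1/K'$ for $i\ge2$. Let state 1 emit ${\cal N}(0,1)$ and all other states emit ${\cal N}(1,1)$. The posterior has the form described above, and the posterior weight of $L=l$ is proportional to its positive prior weight times $\exp\sum_{t\le l}(x_t-\frac12)$. By the choice of $x^n$ we obtain every strictly positive law of $L$ on $\{0,\dots,n\}$. So our chains are limits of posteriors.

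For fixed $n$, the cost and the gain of a strategy are Lipschitz functions of the law of $Y^n$, uniformly over strategies. Indeed, the cost is the mean of a function bounded by $n$, and the gain is a difference of two maxima of such means. Applying the bounds above with a slightly smaller $\theta$ therefore transfers them to nearby posteriors. By the same continuity, the zeros of the transition matrix can be replaced by small positive numbers depending on $n$. This completes the proof of Theorem \ref{main}. \qed

\paragraph{Proof of Corollary \ref{cor}.}
The quantity $\Gamma_r(n)$ is nondecreasing in $\theta$ and nonincreasing in $r$. Thus for every $0<\theta<1$, Theorem \ref{main} gives $\Gamma_{r+1}(n)\le C\alpha_r(n)$ and $\alpha_r(n)\le C\Gamma_r(n)$. The first claim follows because $\alpha_r(n)\le3$ for $r=\alpha(n)$.

For $j\ge3$ we have $A_{r+1}(j)=A_r(A_{r+1}(j-1))\ge A_r(2^{j-1})\ge A_r(j+1)$. With $i=\alpha_r(n)$ this yields $n\le A_r(3+i)\le A_{r+i}(3)$. Hence $\alpha(n)\le r+\alpha_r(n)\le r+C\Gamma_r(n)$. \qed

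\section{Appendix}

\subsection{Proof of Lemma \ref{length}}
Write $z_j:=d_{qj}$, $u_j:=w_{qj}$ and $j^*:=\kappa_q/q$, a bounded random variable. Let $T:=z_{j^*-1}$ if $j^*\ge1$, and $T:=0$ otherwise. By (\ref{growth}),
\begin{equation}\label{last}
z_{j^*}\le2^q(1+T).
\end{equation}
Define
\[
W_j:=\big(z_j+R(u_j,b)\big)\,I_{\{\text{alarm at }qj\}}.
\]
This is a function of the path from $u_j$ on. Since the piece is quiet, (\ref{dom}) gives $EW_j\le K\delta z_j^{3/4}+2$. For $j\ge1$, let $B_j$ be the event that $j^*\ge j$ and some grid point strictly between $u_{j-1}$ and $u_j$ is common.

Suppose that $j^*\ge1$. The points $u_0,\dots,u_{j^*-1}$ are rare and smaller than $b$. Let $j\le j^*-1$ be the least index such that all grid points from $u_j$ to $u_{j^*-1}$ are rare. Then $T\le W_j$, and either $j=0$ or $B_j$ occurs. Hence
\[
T\le W_0+\sum_{j\ge1}W_jI_{B_j}.
\]
Split $B_j$ according to the first common grid point after $u_{j-1}$, and apply (\ref{dom}) at that point. Since $z_j\ge1$, we get
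\[
E[W_jI_{B_j}]\le\P(j^*\ge j)\,EW_j/\delta\le C\,\P(j^*\ge j)\,z_j^{3/4}.
\]
Put $\mu:=Ez_{j^*}<\infty$. The $z_j$ grow geometrically, so by Jensen's inequality,
\[
ET\le2+C\,E\sum_{j=1}^{j^*}z_j^{3/4}\le2+C\,Ez_{j^*}^{3/4}\le2+C\mu^{3/4}.
\]
By (\ref{last}), $\mu\le2^q(3+C\mu^{3/4})$. Thus either $\mu\le1$ or $\mu^{1/4}\le2^q(3+C)$. \qed

\subsection{Proof of Lemma \ref{size}}
The case $k=0$ is clear. For $k\ge1$, block $j$ has at most $\beta^{j-1}$ points, so $n_0\le\beta^J$, where $J$ is the number of blocks. For $k=1$ we have $J=h$. Let $k\ge2$, and define
\[
f_0(j):=j+1,\qquad f_{i+1}(j):=f_i^{(\beta^j)}(j).
\]
These functions are increasing and satisfy $f_i(j)>j$. A non-root node $v$ at depth $k-i$ has at most $\beta^{j(v)}$ children. By induction on $i$, the number of its last block is smaller than $f_i(j(v))$. Therefore $J\le f_{k-1}^{(h)}(1)\le f_{k-1}^{(h)}(h)$.

For $j\ge\beta\ge4$ we have
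\[
j+2\beta^j\le3j^j\le2^{2^j}\le A_2(j).
\]
Also $A_i^{(m)}(j)\le A_i^{(m)}(A_{i+1}(j))=A_{i+1}(j+m)$. We claim that $f_i(j)\le A_i^{(2)}(j)$ for $i\ge1$ and $j\ge\beta$. This holds for $f_1(j)=j+\beta^j$, and if it holds for $i$, then
\[
f_{i+1}(j)\le A_i^{(2\beta^j)}(j)\le A_{i+1}(j+2\beta^j)\le A_{i+1}^{(2)}(j).
\]
Hence $J\le A_{k-1}^{(2h)}(h)\le A_k(3h)=:M$, and
\[
n_0\le\beta^M\le2^{2^M}\le A_{k-1}^{(2)}(M)=A_k(3h+2).
\]
This proves the lemma. \qed

\begin{thebibliography}{10}

\bibitem{AAAK} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{Proc.\ COLT}, PMLR 65:39--75, 2017.

\bibitem{AKNSS} N.~Alon, H.~Kaplan, G.~Nivasch, M.~Sharir and S.~Smorodinsky. Weak $\e$-nets and interval chains. \emph{J.~ACM}, 55(6), 2008.

\bibitem{AS} N.~Alon and B.~Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

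\bibitem{BY} J.~L.~Bentley and A.~C.~Yao. An almost optimal algorithm for unbounded searching. \emph{Inform.\ Process.\ Lett.}, 5(3):82--87, 1976.

\bibitem{BSZ} D.~Bradac, S.~Singla and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.

\bibitem{EKM} H.~Esfandiari, A.~Karbasi and V.~Mirrokni. Adaptivity in adaptive submodularity. \emph{Proc.\ COLT}, 2021. arXiv:1911.03620.

\bibitem{GGN} R.~Ghuge, A.~Gupta and V.~Nagarajan. The power of adaptivity for stochastic submodular cover. \emph{Proc.\ ICML}, 2021. arXiv:2106.16115.

\bibitem{GK} D.~Golovin and A.~Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. \emph{J.~Artif.\ Intell.\ Res.}, 42:427--486, 2011.

\bibitem{KG} A.~Krause and C.~Guestrin. Optimal value of information in graphical models. \emph{J.~Artif.\ Intell.\ Res.}, 35:557--591, 2009.

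\bibitem{KL} K.~Kuljus and J.~Lember. On the accuracy of the Viterbi alignment. arXiv:1307.7948, 2013.

\end{thebibliography}
\end{document}
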